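# Learning, Merging and Exact Quantal Response Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nyarko (2001) proved that myopic Bayesian players with absolutely continuous beliefs eventually play an approximate quantal response equilibrium (QRE) at each date. For i.i.d. payoff shocks, we ask when the same hypotheses make the *entire infinite future* of play converge, in total variation, to *exact* QRE play. We establish three results. First, whatever the distribution of the shocks, this happens for almost every choice of constants added to the payoffs of the players' actions. Second, with logit shocks it happens in every finite game at all but finitely many precisions, and we identify the exceptions. Third, for logit shocks, smooth additive shocks or no shocks, with similar exceptions, sufficiently impatient forward-looking players converge in the same sense to an exact equilibrium of the repeated game.

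*JEL Classification Numbers:* C72, C73, D83. *Keywords:* Quantal Response Equilibrium, Bayesian Learning, Merging.

## 1 Introduction

The literature on rational learning offers two kinds of conclusion. In Kalai and Lehrer (1993), the whole future of play becomes close to that of an approximate equilibrium. In Jordan (1995) and Nyarko (1998), play approaches exact equilibrium, but in a weak topology which discounts the distant future. Kalai and Lehrer asked whether one can have both the whole future and exact equilibrium. Levy (2015) showed that in general one cannot: play may stay mutually singular to the play of every equilibrium.

Nyarko (2001) applied rational learning to the games with payoff shocks of Fudenberg and Kreps (1993) and McKelvey and Palfrey (1995). His Theorems 4.1A and 4.1B assume myopic best responses and absolute continuity. They conclude that next period's play is eventually an ε-QRE. This leaves room for Levy's phenomenon, because small departures from equilibrium may accumulate until an observer can detect them with certainty.

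We keep Nyarko's two hypotheses and, for i.i.d. shocks, obtain both the whole future and ε = 0 outside an exceptional set of games. For arbitrary shocks, which may be non-additive and may have atoms, the exceptions form a null set of payoff constants. For logit shocks the payoff table is unrestricted, and the exceptions are finitely many values of the precision. The exceptional set never depends on the players' beliefs, and we characterize it by a condition on the static game.

For logit shocks, smooth additive shocks and no shocks, we also allow small positive discount factors. In particular, Kalai and Lehrer's question has a positive answer in almost every finite game when the discount factor is below a threshold depending on the game. We know of no earlier generic positive answer. The work of Noguchi (2015), Norman (2022) and Wyeth et al. (2025) addresses a different matter, namely which priors make learning possible.

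Our probabilistic tool is the Hellinger criterion of Kakutani (1948) and Kabanov, Liptser and Shiryaev (1977); see Sandroni and Smorodinsky (1999) for related results on the speed of learning. The work lies in showing that the distance from equilibrium is at most proportional to the forecast error. Generic regularity is known without shocks (Harsanyi, 1973) and for logit shocks with generic payoffs (McKelvey and Palfrey, 1995). We need it with no smoothness at all and, in the logit case, for every payoff table.

For the first task we adapt the change of variables of Minty (1962) and Kohlberg and Mertens (1986), and use a nonsmooth Sard argument like that of Rader (1973) for exchange economies. For the second we use the transcendence theorem of Ax (1971).

## 2 The Model with Payoff Shocks

### 2.1 The Static Game, Γ

Players $i=1,\dots,I$ have finite action sets $A^i$. Write $A=\prod_iA^i$ and $d=\sum_i\#A^i$, and let $\wp(X)$ be the set of probabilities on $X$. We regard $\mathcal A=\prod_i\wp(A^i)$ as a subset of $\mathbb R^d$, with Euclidean norm $|\cdot|$, and identify a profile with its product measure.

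Player $i$ privately observes a shock $e^i$ with law $r^i$. Shocks are independent across players. Her utility $u^i(a,e^i)$ is measurable, and for some constant $\bar u$,

$$|u^i(a^i,a^{-i},e^i)-u^i(a^i,\tilde a^{-i},e^i)|\le\bar u \tag{1}$$

for all values of the arguments. Any bounded utility qualifies. These data form a *game with shocks* $\Gamma$. For $c\in\mathbb R^d$, the game $\Gamma_c$ has utilities $u^i(a,e^i)+c^i(a^i)$.

The shocks are *additive* if $u^i(a,e^i)=w^i(a)+e^i(a^i)$ for some *core payoffs* $w$. Then (1) holds even if the shocks are unbounded. Additive shocks are *smooth* if the choice probabilities are a $C^1$ function of the vector of expected core payoffs.

The *logit game* $\Gamma(w,\lambda)$ has independent additive Gumbel shocks of scale $1/\lambda$, where $\lambda>0$ is the precision. In it, a player with belief $b$ chooses $a^i$ with probability proportional to $\exp(\lambda w^i(a^i,b))$.

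### 2.2 Equilibrium Definitions

Given a belief $b\in\wp(A^{-i})$, a *best-response rule* assigns measurably to $r^i$-almost every shock a mixture of maximizers of $u^i(\cdot,b,e^i)$. Let $R^i(b)$ be the set of action distributions induced by such rules. We write $R^i_c(b)$ for the corresponding set in $\Gamma_c$.

**Definition 2.1.** *A profile $\pi\in\mathcal A$ is a QRE if $\pi^i\in R^i(\pi^{-i})$ for all $i$.*

The set $\mathrm{QRE}(\Gamma)$ is nonempty and compact (see Section 7.3, Step 0).

Let $\|p-q\|=\sup_E|p(E)-q(E)|$. On a finite set, let $D(p,q)=1-\sum_a\sqrt{p(a)q(a)}$ be the squared Hellinger distance. We use the standard bounds

$$\|p-q\|^2\le 2D(p,q),\qquad D(p,q)\le\sum_{a:\,q(a)>0}\frac{(p(a)-q(a))^2}{2q(a)}\quad\text{if }p\ll q. \tag{2}$$

## 3 The Bayesian Repeated Game

### 3.1 Beliefs and True Play

The game $\Gamma$ is played at dates $n=1,2,\dots$, with shocks drawn independently at each date. Actions are public. We write $h_n\in A^n$ for the history, $H$ for the set of finite histories, and $ha$ for $h$ followed by $a$.

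Player $i$'s type is her sequence of shocks. Her *behavior rule* specifies a mixed action as a function of the history and of her past and current shocks. Her *belief rule* is a map $b^i:H\to\wp(A^{-i})$. Together these determine her subjective law $\mu^i$ over plays and her own types. The behavior rules of all players determine the true law $\mu^*$. We call such a collection of rules a *Bayesian game over* $\Gamma$.

Nyarko's hypotheses are the following.

**(BR)** After each history $h$, almost every type of each player $i$ uses only actions that maximize her current expected utility against $b^i(h)$.

**(AC)** For each $i$, $\mu^*\ll\mu^i$ as laws over plays and types of $i$.

Nyarko lets a player see all her shocks at date 0. In his Additive Shocks Model ties have probability zero, so under (BR) the two timings give the same behavior.

Let $P$ and $Q^i$ be the marginals of $\mu^*$ and $\mu^i$ on $A^\infty$. Then (AC) implies $P\ll Q^i$. Let $\ell^i(h)$ be the probability, averaged over types, that $i$'s rule produces her actions in $h$ when the others act as in $h$. By independence,

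$$P(h_n)=\prod_j\ell^j(h_n),\qquad Q^i(h_n)=\ell^i(h_n)\prod_{k\le n}b^i(h_{k-1})(a_k^{-i}).$$

So when $P(h)>0$, the true law of the next action profile is a product $\pi(h)\in\mathcal A$. Under $Q^i$ that law is $\pi^i(h)\otimes b^i(h)$. The current shock is independent of the past, so (BR) gives

$$\pi^i(h)\in R^i(b^i(h))\quad\text{whenever }P(h)>0. \tag{3}$$

### 3.2 Exact Learning

Any map $\sigma:H\to\wp(A)$ induces a law $P_\sigma$ on $A^\infty$, and a continuation law $P_\sigma(\cdot\mid h)$ after every history. We call $\sigma$ a *QRE process* if $\sigma(h)\in\mathrm{QRE}(\Gamma)$ for every $h$. If the QRE is unique, the only QRE process is its i.i.d. repetition.

We say that *play and beliefs merge with* $\sigma$ if, $P$-almost surely and for every $i$,

$$\|P(\cdot\mid h_n)-P_\sigma(\cdot\mid h_n)\|\to0\quad\text{and}\quad\|Q^i(\cdot\mid h_n)-P_\sigma(\cdot\mid h_n)\|\to0. \tag{4}$$

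The norms in (4) range over all Borel subsets of $A^\infty$.

**Definition 3.1.** *$\Gamma$ has exact learning if, in every Bayesian game over $\Gamma$ satisfying (BR) and (AC), play and beliefs merge with some QRE process.*

## 4 Learning and Convergence to Exact QRE: The Main Results

**Theorem 4.1.** *(Arbitrary shocks) Let $\Gamma$ be any game with shocks. For Lebesgue-almost every $c\in\mathbb R^d$, the game $\Gamma_c$ has finitely many QRE and has exact learning.*

In Nyarko's Additive Shocks Model each $R^i$ is a continuous function. Restricting (4) to events about the next date then gives both conclusions of his Theorem 4.1B. Example 5.1 below shows that (4) is strictly stronger.

With logit shocks the payoffs need not be perturbed.

**Theorem 4.2.** *(Logit shocks) For every $w$ there is a finite set $\Lambda(w)\subset(0,\infty)$, whose size is bounded in terms of the action sets alone, with the following properties.*

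*(i) If $\lambda\notin\Lambda(w)$, then $\Gamma(w,\lambda)$ has exact learning. Moreover, the QRE process can be chosen so that $P\ll P_\sigma$.*

*(ii) If $\lambda\in\Lambda(w)$, there is a Bayesian game over $\Gamma(w,\lambda)$ satisfying (BR) and (AC) whose continuation play, after every history of positive probability, is singular to that of every QRE process.*

In case (i), every event of probability one under the exact equilibrium also has probability one under learning.

For the last result, let shocks be additive and integrable, let $\delta\in(0,1)$, and replace (BR) by the following.

**(BR$_\delta$)** Each player's behavior rule maximizes the expectation of $\sum_n\delta^{n-1}u^i(a_n,e^i_n)$, given her belief rule.

Call $\sigma:H\to\mathcal A$ an *exact equilibrium at discount factor* $\delta$ if there is a bounded $W:H\to\mathbb R^I$ with the following property. For every $h$, the profile $\sigma(h)$ is a QRE of the game with core payoffs $a\mapsto w(a)+\delta W(ha)$, and its expected payoff vector in that game is $W(h)$. By the one-shot deviation principle, $\sigma$ is then the play of a perfect public equilibrium. Without shocks it is a subgame perfect equilibrium.

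**Theorem 4.3.** *(Impatient players) Let the stage game be one of the following:*

*(a) $\Gamma(w,\lambda)$ with $\lambda\notin\Lambda(w)$;*

*(b) $\Gamma_c$, where $\Gamma$ has smooth integrable additive shocks or no shocks, and $c$ lies outside a null set depending on $\Gamma$.*

*There is $\bar\delta>0$, depending only on the stage game, such that for $0<\delta\le\bar\delta$, (BR$_\delta$) and (AC) imply that play and beliefs merge with an exact equilibrium at discount factor $\delta$. Without shocks, this holds for almost every payoff table.*

## 5 The Details

The theorems follow from the propositions of this section, which are proved in the appendix.

### 5.1 Preliminaries

The next result is known. It follows from Kabanov, Liptser and Shiryaev (1977) and Blackwell and Dubins (1962); see also Kalai and Lehrer (1994). We include a short proof of the form we use.

**Proposition 5.1.** *Let $p,q:H\to\wp(A)$, and put $S=\sum_{n\ge0}D(p(h_n),q(h_n))$.*

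*(i) If $P_p\ll P_q$, then $S<\infty$ $P_p$-a.s. If $S=\infty$ $P_p$-a.s., then $P_p\perp P_q$.*

*(ii) If $S<\infty$ $P_p$-a.s., then $\|P_p(\cdot\mid h_n)-P_q(\cdot\mid h_n)\|\to0$ $P_p$-a.s. If in addition $P_q(h)>0$ whenever $P_p(h)>0$, then $P_p\ll P_q$.*

### 5.2 A Characterization of Exact Learning

Call $(\pi,b)$ a *response pair* if $\pi^i\in R^i(b^i)$ and $\pi^{-i}\ll b^i$ for all $i$. Consider the following error bound on the static game.

**(EB)** There is $K<\infty$ such that every response pair satisfies

$$\min_{\sigma\in\mathrm{QRE}(\Gamma)}D(\pi,\sigma)\le K\sum_iD(\pi^{-i},b^i).$$

**Proposition 5.2.** *$\Gamma$ has exact learning if and only if (EB) holds. If (EB) holds, the QRE process can be chosen so that $\sum_nD(\pi(h_n),\sigma(h_n))<\infty$ $P$-a.s. If (EB) fails, the conclusion of Theorem 4.2(ii) holds for $\Gamma$.*

The idea is that (AC) makes forecast errors square summable, and (EB) passes this property to the distances from equilibrium. The next example shows what happens without (EB).

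**Example 5.1.** *(Approximate but not exact learning.)* Two players choose from $\{-1,1\}$, with $w^1(a)=w^2(a)=a^1a^2$ and logit precision $\lambda=1$. A player who expects mean action $t$ from her opponent has mean action $\tanh t$. The unique QRE is therefore a pair of fair coins.

Let each player expect $t_n=n^{-1/3}/2$ at date $n$. The forecast errors are $t_n-\tanh t_n=O(1/n)$, so (AC) holds by Kakutani's criterion. Play is eventually an ε-QRE for every $\varepsilon>0$. Yet the sum of a player's first $N$ actions is almost surely asymptotic to $\frac34N^{2/3}$, whereas under the QRE it is $o(N^{2/3})$. So the first distance in (4) equals one at every date. This is a logit instance of Levy's phenomenon.

The example also shows why we keep the stage game fixed. Let the date $n$ core payoffs be $\theta_nw$, with $(\theta_n)$ dense in $[1/2,2]$. For any $\lambda\in(1/2,2)$, choose dates $n_1<n_2<\cdots$ with $1-2^{-k}<\lambda\theta_{n_k}\le1$. Use the belief $t_k$ at date $n_k$, and the belief $0$ at other dates. The same failure then occurs, now for a whole interval of precisions.

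### 5.3 Arbitrary Shocks

**Proposition 5.3.** *For every $\Gamma$ and almost every $c$, the game $\Gamma_c$ has finitely many QRE and satisfies (EB).*

Propositions 5.2 and 5.3 give Theorem 4.1. The difficulty is that $R^i$ may be set-valued and nonsmooth. For additive shocks, choice probabilities are known to be monotone in payoffs (see Melo, Pogorelskiy and Shum, 2019). We prove a version of monotonicity which allows non-additive shocks and changes in beliefs. It yields a Lipschitz parametrization of the equilibria of all the games $\Gamma_c$ at once.

### 5.4 Logit Shocks

Fix a reference action $o^i$ for each player. Describe a completely mixed profile $\pi$ by its log-odds

$$x=\big(\log[\pi^i(a)/\pi^i(o^i)]\big)_{i,\;a\ne o^i}\in\mathbb R^m,\qquad m=d-I.$$

Put $U(x)_{i,a}=w^i(a,\pi^{-i})-w^i(o^i,\pi^{-i})$. The QRE of $\Gamma(w,\lambda)$ are the solutions of $x=\lambda U(x)$. Define the set of *singular* equilibria

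$$\mathcal S(w)=\{(\lambda,x):\ \lambda>0,\ x=\lambda U(x),\ \det(\mathrm{Id}-\lambda U'(x))=0\}.$$

Let $\Lambda(w)$ be its projection on the first coordinate.

**Proposition 5.4.** *For every $w$:*

*(i) $\mathcal S(w)$ is finite, with size bounded in terms of the action sets alone;*

*(ii) $\Gamma(w,\lambda)$ has finitely many QRE for every $\lambda>0$;*

*(iii) $\Gamma(w,\lambda)$ satisfies (EB) if and only if $\lambda\notin\Lambda(w)$.*

Along a curve of singular equilibria, the log-odds would be algebraic functions of the odds. Ax's theorem rules this out.

Theorem 4.2 follows from Propositions 5.2 and 5.4. The assertion $P\ll P_\sigma$ comes from Proposition 5.1(ii), since logit QRE are completely mixed.

### 5.5 Impatient Players

Call a game with additive shocks and core payoffs $w$ *strongly regular* if there are $\eta>0$ and finitely many Lipschitz maps $s_k$, defined on $\{g:A\to\mathbb R^I:\ |g|_\infty\le\eta\}$, such that:

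- the QRE of the game with core payoffs $w+g$ are exactly the profiles $s_k(g)$;
- the support $A_k\subseteq A$ of $s_k(g)$ does not depend on $g$;
- $s_k(g)$ depends only on the restriction of $g$ to $A_k$.

**Proposition 5.5.** *The games in cases (a) and (b) of Theorem 4.3 are strongly regular. So is almost every game without shocks.*

**Proposition 5.6.** *The conclusion of Theorem 4.3 holds for every strongly regular game with integrable additive shocks.*

These two propositions give Theorem 4.3. The proof of the second resembles a shadowing argument in dynamical systems. We record which branch $s_k$ the players are on after each history. We then construct an exact equilibrium which follows the same branches.

## 6 Conclusion

With i.i.d. shocks, the hypotheses of Nyarko's theorem generically imply exact equilibrium play over the whole infinite future. In the logit model this holds for every payoff table, and fails only at the finitely many precisions where some QRE is singular.

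The exceptions cannot be removed (Proposition 5.2). Nor does the logit result extend to the time-varying games allowed in Nyarko's Theorem 4.1A (Example 5.1). Our result on discounting covers only small discount factors, and we make no claim about patient players.

## 7 Appendix: The Proofs

### 7.1 Proof of Proposition 5.1

Write $S_N=\sum_{n<N}D(p(h_n),q(h_n))$ and $Z_N=P_q(h_N)/P_p(h_N)$.

(i) Since $(1-t)e^t\le1$, the process $\sqrt{Z_N}\,e^{S_N}$ is a nonnegative $P_p$-supermartingale. It therefore has a finite limit. Also $Z_N\to Z_\infty$, the density of the part of $P_q$ that is absolutely continuous with respect to $P_p$. Hence $S<\infty$ a.s. on $\{Z_\infty>0\}$. This event has $P_p$-probability one if $P_p\ll P_q$. If it has probability zero, then $P_p\perp P_q$.

(ii) Fix $h_n$ and $t\in(0,1)$, and consider continuation laws from $h_n$. Let $q'$ equal $q$ at nodes where the sum of $D(p,q)$ from $h_n$ up to and including that node is at most $t$. Let $q'$ equal $p$ elsewhere. Along every path, the sum of $D(p,q')$ is at most $t$.

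Backward induction, using $(1-s)(1-s')\ge1-s-s'$, shows that the finite-horizon laws under $p$ and $q'$ have $D\le t$. By (2), their total variation distance is at most $\sqrt{2t}$ on every finite horizon, and hence on the infinite horizon.

The processes $q'$ and $q$ can be coupled to agree until the sum exceeds $t$. Under $q'$ that event has probability at most $P_p(S-S_n>t\mid h_n)+\sqrt{2t}$. Therefore

$$\|P_p(\cdot\mid h_n)-P_q(\cdot\mid h_n)\|\le2\sqrt{2t}+P_p(S-S_n>t\mid h_n).$$

For $k\le n$, the last term is at most $P_p(S-S_k>t\mid h_n)$. By Lévy's zero–one law this tends to the indicator of $\{S-S_k>t\}$. Letting $k\to\infty$ and then $t\to0$ proves the first assertion.

Under the additional hypothesis, $P_q(E)=0$ implies $P_q(E\mid h_n)=0$ for all $n$, $P_p$-a.s. Then $P_p(E\mid h_n)\to0$ a.s., so $P_p(E)=0$. ∎

### 7.2 Proof of Proposition 5.2

Assume (EB), (BR) and (AC). When $P(h)>0$, the pair $(\pi(h),b(h))$ is a response pair by (3) and (AC). Let $\sigma(h)$ be a QRE minimizing $D(\pi(h),\cdot)$. At other histories let $\sigma(h)$ be any QRE.

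Since $D(\pi,\pi^i\otimes b^i)=D(\pi^{-i},b^i)$, Proposition 5.1(i) gives

$$\sum_nD(\pi^{-i}(h_n),b^i(h_n))<\infty\quad P\text{-a.s., for each }i. \tag{5}$$

By (EB), $\sum_nD(\pi(h_n),\sigma(h_n))<\infty$ a.s. Proposition 5.1(ii) shows that $P$ merges with $P_\sigma$ and with each $Q^i$. This gives (4).

Now suppose (EB) fails. Choose response pairs $(\pi_k,b_k)$ with

$$d_k:=\min_{\sigma\in\mathrm{QRE}(\Gamma)}D(\pi_k,\sigma)>2^k\sum_iD(\pi_k^{-i},b_k^i).$$

Divide time into consecutive blocks, the $k$th of length $\lceil1/d_k\rceil\le2/d_k$. In block $k$, player $i$ holds the belief $b^i_k$ regardless of history. She applies to her current shock a best-response rule inducing $\pi^i_k$. Then (BR) holds.

The sum over all dates of $D(\pi^{-i},b^i)$ is at most $2\sum_k2^{-k}$. By Proposition 5.1(ii), applied to $A^{-i}$, the true law of the opponents' action sequence is absolutely continuous with respect to $i$'s belief about it. Under both $\mu^*$ and $\mu^i$, that sequence is independent of $i$'s type and actions, whose joint law is the same under both. So (AC) holds.

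Against any QRE process, each block contributes at least $1$ to $\sum_nD(\pi(h_n),\sigma(h_n))$, on every path. Proposition 5.1(i) gives singularity after every history of positive probability. ∎

### 7.3 Proof of Proposition 5.3

We use two facts about a map $\Phi:\mathbb R^d\to\mathbb R^d$.

**(F1)** If $\Phi$ is Lipschitz, it maps null sets to null sets. Moreover, the set where it lacks an invertible derivative has null image. This follows from Rademacher's theorem and the area formula (Evans and Gariepy, 1992, Chapter 3).

**(F2)** Suppose $\Phi$ is continuous, $\Phi^{-1}(c)$ is nonempty and compact, and $\Phi$ has an invertible derivative at each point of $\Phi^{-1}(c)$. Then $\Phi^{-1}(c)$ is finite, and on each compact set there is $K_1$ with
$$\operatorname{dist}(z,\Phi^{-1}(c))\le K_1|\Phi(z)-c|.$$
Indeed, differentiability makes each preimage isolated and gives the bound near it. On the rest of the compact set, $|\Phi-c|$ is bounded away from zero.

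**Step 0: The correspondence $(c,b)\mapsto R^i_c(b)$ has nonempty convex values and a closed graph.**

Only closedness needs proof. Define the regret of an action as its payoff shortfall from the best action, truncated at $1$. A rule is a best response exactly when its expected regret is zero. By (1), regret is continuous in $(c,b)$ uniformly in the shock. The rules form a weakly sequentially compact subset of $L^2(r^i)^{A^i}$. Both zero expected regret and the induced distributions pass to weak limits, which proves closedness.

By Kakutani's fixed point theorem, the set of QRE is nonempty and compact.

**Step 1: A monotonicity inequality.**

Let $p\in R_c^i(b)$ and $p'\in R^i_{c'}(b')$, and put $y=c'^i-c^i$. We claim that

$$\langle y,p'-p\rangle\ge-2\bar u\,(\#A^i)\,\|b-b'\|\,\|p-p'\|. \tag{6}$$

Apply the two best-response rules to the same shock, obtaining actions $a$ and $a'$. Adding the two optimality inequalities and using (1) gives, almost surely,
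$$y(a')-y(a)\ge-2\bar u\|b-b'\|.$$

View the joint law of $(a,a')$ as a flow on $A^i$, with net inflow $p'-p$. Decompose it into cycles and simple paths, each path running from a vertex where $p>p'$ to one where $p'>p$. The paths have total weight $\|p-p'\|$, and each has fewer than $\#A^i$ arcs. The inner product $\langle y,p'-p\rangle$ is the weighted sum of the increments of $y$ along these paths. This proves (6).

Now suppose $\pi^i\in R^i_c(b^i)$ for all $i$, and put $\varepsilon=\max_i\|b^i-\pi^{-i}\|$. Let $\pi'$ be a QRE of $\Gamma_{c'}$. Summing (6) over players gives a constant $L$, depending only on $\bar u$ and $A$, with

$$\langle c'-c,\pi'-\pi\rangle\ge-L(\varepsilon+|\pi'-\pi|)\,|\pi'-\pi|.$$

Put $M=L+1$, $z=c+M\pi$ and $z'=c'+M\pi'$. Then
$$\langle z'-z,\pi'-\pi\rangle\ge|\pi'-\pi|^2-L\varepsilon|\pi'-\pi|,$$
and so

$$|\pi'-\pi|\le|z'-z|+L\varepsilon. \tag{7}$$

**Step 2: A Lipschitz parametrization.**

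For each $z\in\mathbb R^d$, Step 0 and Kakutani's theorem give a profile $\pi$ that is a QRE of $\Gamma_{z-M\pi}$. By (7) with $\varepsilon=0$, this profile is unique and is a 1-Lipschitz function of $z$. Call it $p(z)$, and put
$$\Phi(z)=z-Mp(z).$$
The map $\sigma\mapsto c+M\sigma$ is a bijection from $\mathrm{QRE}(\Gamma_c)$ onto $\Phi^{-1}(c)$.

**Step 3: Unused actions.**

For a player $i$ with at least two actions, define the *margin* of $a\in A^i$ by

$$\gamma_a(c,b)=\operatorname*{ess\,inf}_{e^i}\Big[\max_{a'\ne a}\big(u^i(a',b,e^i)+c^i(a')\big)-u^i(a,b,e^i)-c^i(a)\Big].$$

By (1), $\gamma_a$ is either identically $-\infty$, or finite and continuous. If some element of $R^i_c(b)$ gives $a$ probability zero, then $\gamma_a(c,b)\ge0$. If $\gamma_a(c,b)>0$, then every element does.

Let $N_a$ be the closed set of $z$ with $p(z)^i(a)=0$ and $\gamma_a(\Phi(z),p(z)^{-i})=0$. Let $\mathbf 1_a$ be the unit vector of coordinate $(i,a)$.

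Lowering the payoff of an unused action preserves a QRE. So for $z\in N_a$ and $t>0$ we have $p(z-t\mathbf 1_a)=p(z)$, and the margin at $z-t\mathbf 1_a$ equals $t$. Thus $N_a$ meets each line parallel to $\mathbf 1_a$ at most once. By Fubini's theorem it is null.

By (F1), almost every $c$ therefore has two properties:

- $\Phi$ has an invertible derivative at every point of $\Phi^{-1}(c)$;
- at every QRE of $\Gamma_c$, every unused action has a positive margin.

**Step 4: The error bound.**

Fix such a $c$. By (F2), $\Gamma_c$ has finitely many QRE. Let $K_1$ be the constant of (F2) for the compact set $c+M\mathcal A$.

Take a response pair $(\pi,b)$, with $\varepsilon$ as in Step 1, and put $z=c+M\pi$. Applying (7) with $\pi'=p(z)$ and $z'=z$ gives
$$|\Phi(z)-c|=M|p(z)-\pi|\le ML\varepsilon.$$
By (F2) and Step 2, some QRE $\sigma$ satisfies $|\pi-\sigma|\le K_1L\varepsilon$. In particular $\|b^i-\sigma^{-i}\|=O(\varepsilon)$.

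There are finitely many QRE, and margins are continuous. So there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, every action unused by $\sigma$ has a positive margin at $b$. Then $\pi\ll\sigma$, and (2) gives $D(\pi,\sigma)\le C\varepsilon^2$, with $C$ independent of the pair. If $\varepsilon>\varepsilon_0$, then $D(\pi,\sigma)\le1\le\varepsilon^2/\varepsilon_0^2$.

Finally, $\varepsilon^2\le2\sum_iD(\pi^{-i},b^i)$ by (2). This proves (EB). ∎

### 7.4 Proof of Proposition 5.4

We use the following published results.

**O-minimality** (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998, Chapter 3). Every set definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of real-analytic cells. In particular, it is finite or contains a nonconstant analytic arc. In a definable family of finite sets, the cardinalities are bounded.

**Ax's theorem** (Ax, 1971, Theorem 3). Let $x_1,\dots,x_k$, with $k\ge1$, be germs of analytic functions of one variable which are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(x_1,\dots,x_k,e^{x_1},\dots,e^{x_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

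(i) The entries of $U(x)$ and $U'(x)$ are rational functions of $e^{x_1},\dots,e^{x_m}$, with positive denominators. They are linear in $w$. So the sets $\mathcal S(w)$ form a definable family, and it suffices to show that any analytic arc $t\mapsto(\lambda(t),x(t))$ in $\mathcal S(w)$ is constant.

Work in the field of meromorphic germs at a point of the parameter interval, and let $F=\mathbb C(e^{x_1},\dots,e^{x_m})$. The germ $\lambda$ is a root of
$$\det(\mathrm{Id}-T\,U'(x))\in F[T].$$
This polynomial is nonzero, because its constant term is $1$. Hence $\lambda$ is algebraic over $F$. So is each $x_j=\lambda U_j(x)$.

Let $k$ be the dimension of the $\mathbb Q$-span of the $x_j$ modulo constants. Renumber so that $x_1,\dots,x_k$ is a basis. Each $e^{x_j}$ has a positive integer power that is a constant times a product of integer powers of $e^{x_1},\dots,e^{x_k}$. So $F$ has transcendence degree at most $k$, and so does its algebraic extension $F(x_1,\dots,x_m)$.

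Ax's theorem forces $k=0$. Thus $x$ is constant and $F=\mathbb C$. Being algebraic over $\mathbb C$, the germ $\lambda$ is constant too.

(ii) Fix $\lambda$. An infinite set of QRE would contain a nonconstant analytic arc $x(t)$. Differentiating $x=\lambda U(x)$ gives $(\mathrm{Id}-\lambda U'(x))\dot x=0$. Infinitely many points of the arc would then be singular, contradicting (i).

(iii) Let $\lambda\notin\Lambda(w)$. Take a response pair $(\pi,b)$ and put $\varepsilon=\max_i\|b^i-\pi^{-i}\|$. The log-odds of $\pi$ are
$$x_{i,a}=\lambda\big(w^i(a,b^i)-w^i(o^i,b^i)\big).$$
They lie in a fixed compact set and satisfy $|x-\lambda U(x)|=O(\varepsilon)$. By (F2), $x$ is within $O(\varepsilon)$ of one of the finitely many QRE. These are completely mixed, so (2) gives (EB).

Now let $(\lambda,x^*)\in\mathcal S(w)$, and choose $v\ne0$ with $\lambda U'(x^*)v=v$. Let every player believe that her opponents follow the profile with log-odds $x^*+tv$. The response $\pi$ has log-odds
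$$\lambda U(x^*+tv)=x^*+tv+O(t^2).$$
So the right side of (EB) is $O(t^4)$. By (ii), the QRE nearest to $\pi$ is $x^*$ for small $t$, and the left side is at least a positive multiple of $t^2$. Hence (EB) fails. ∎

### 7.5 Proof of Proposition 5.5

(a) Apply the implicit function theorem at each of the finitely many solutions of $x=\lambda U(x)$. For small $g$ there are no other solutions, because solutions stay in a compact set. All supports equal $A$.

(b) Let $\rho(v)\subseteq\mathcal A$ be the set of optimal choice distributions when the vector of expected core payoffs is $v\in\mathbb R^d$. By (6) with $b=b'$, the correspondence $\rho$ is monotone. As in Step 2 above, the relation $q\in\rho(z-q)$ has a unique solution $q(z)$, which is 1-Lipschitz in $z$.

With smooth shocks, monotonicity makes $\mathrm{Id}+\rho'$ invertible, so $q$ is $C^1$. With no shocks, $q$ is the Euclidean projection onto $\mathcal A$, which is piecewise affine. In both cases $q$ is $C^1$ off a closed null set.

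Define
$$\Psi_g(z)=z-q(z)-\big((w^i+g^i)(a^i,q(z)^{-i})\big)_{i,a^i}.$$
The map $q$ is a bijection from the solutions of $\Psi_g(z)=c$ onto the QRE for core payoffs $w+c+g$.

By (F1), for almost every $c$, the map $\Psi_0$ is $C^1$ with invertible derivative near each point of $\Psi_0^{-1}(c)$. Solutions are bounded uniformly for small $g$. So the implicit function theorem gives finitely many Lipschitz branches $s_k(g)$. For small $\eta$ they have disjoint ranges and exhaust the QRE.

Discard also the null set of Step 3 in Section 7.3. For small $\eta$, the actions unused at $s_k(0)$ keep positive margins against every $s_k(g)$, under every perturbation of size at most $\eta$. The used actions remain used by continuity. So the support $A_k$ is constant.

If $g$ and $g'$ agree on $A_k$, the used actions earn the same payoffs against $s_k(g)$ under both. Hence $s_k(g)$ is also a QRE under $g'$. Since the branches have disjoint ranges, it equals $s_k(g')$.

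Finally, strong regularity is an open condition on the core payoffs. So Fubini's theorem turns "every $w$ and almost every $c$" into "almost every payoff table". ∎

### 7.6 Proof of Proposition 5.6

**Constants.** Let $v_k(g)$ be the expected payoff vector, shocks included, at the QRE $s_k(g)$. It is Lipschitz in $g$ and depends only on the restriction of $g$ to $A_k$. So for some $K\ge1$,

$$|s_k(g)-s_k(g')|+|v_k(g)-v_k(g')|_\infty\le K\max_{a\in A_k}|g(a)-g'(a)|_\infty. \tag{8}$$

By compactness there is $\kappa\in(0,1]$ with $s_k(g)(a)\ge\kappa$ for all $k$, all $g$ and all $a\in A_k$. Choose $B>|w|_\infty+\max_iE|e^i|_\infty$, and set

$$\bar\delta=\min\Big\{\frac12,\ \frac\eta{4B},\ \frac{\sqrt\kappa}{2K}\Big\}.$$

Fix $\delta\le\bar\delta$.

**Subjective values.** Player $i$'s optimal value after $h$, before she sees the new shock, is the unique bounded solution of

$$V^i(h)=E\max_{a^i}\Big\{e^i(a^i)+\sum_{a^{-i}}b^i(h)(a^{-i})\big[w^i(a)+\delta V^i(ha)\big]\Big\}.$$

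It satisfies $|V^i|\le2B$. An optimal rule almost surely chooses maximizers in this equation whenever $Q^i(h)>0$. By (AC), it does so whenever $P(h)>0$.

For such $h$, put $\varepsilon(h)=\max_i\|b^i(h)-\pi^{-i}(h)\|$ and

$$\xi_h^i(a^i)=\sum_{a^{-i}}\big(b^i(h)-\pi^{-i}(h)\big)(a^{-i})\big[w^i(a)+\delta V^i(ha)\big].$$

Then $|\xi_h|_\infty\le4B\varepsilon(h)$. Define $g^i_h(a)=\delta V^i(ha)+\xi^i_h(a^i)$. By construction, $\pi(h)$ is a QRE for the core payoffs $w+g_h$, with payoff vector $V(h)$.

Call $h$ *good* if $P(h)>0$ and $\varepsilon(h)\le\eta/(8B)$. At a good history $|g_h|_\infty\le\eta$. So for some index $k(h)$,
$$\pi(h)=s_{k(h)}(g_h),\qquad V(h)=v_{k(h)}(g_h).$$
At all other histories set $k(h)=1$.

**The exact equilibrium.** Consider the equations
$$W(h)=v_{k(h)}\big(\delta W(h\,\cdot)\big),\qquad h\in H.$$
The right side maps $\{W:\sup_h|W(h)|_\infty\le2B\}$ into itself. By (8) it is a contraction, with modulus $K\delta\le1/2$. Let $W$ be the fixed point, and put $\sigma(h)=s_{k(h)}(\delta W(h\,\cdot))$. Then $\sigma$ is an exact equilibrium at discount factor $\delta$.

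**Square summability.** For $P(h)>0$, define the bounded function
$$X(h)=|\pi(h)-\sigma(h)|+|V(h)-W(h)|_\infty.$$
At a good history, (8) gives
$$X(h)\le4BK\varepsilon(h)+K\delta\max_{a\in A_{k(h)}}X(ha).$$
Each $a\in A_{k(h)}$ has conditional probability at least $\kappa$, and $2K^2\delta^2/\kappa\le1/2$. Squaring therefore gives, for a constant $C$,

$$X(h_n)^2\le C\varepsilon(h_n)^2+\tfrac12E_P\big[X(h_{n+1})^2\mid h_n\big]. \tag{9}$$

After enlarging $C$, (9) also holds at the other histories of positive probability, since $X$ is bounded and $\varepsilon>\eta/(8B)$ there.

Fix $T>0$, and let $\tau$ be the first $n$ with $\sum_{j\le n}\varepsilon(h_j)^2>T$. Put
$$Y_N=E_P\sum_{n<\tau\wedge N}X(h_n)^2.$$
The event $\{n<\tau\}$ is determined by $h_n$. Summing (9) thus gives
$$Y_N\le CT+\tfrac12\big(Y_N+\sup X^2\big).$$
So $Y_N$ is bounded in $N$, and $\sum_nX(h_n)^2<\infty$ a.s. on $\{\tau=\infty\}$.

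Statement (5) used only (AC). With (2), it gives $\sum_n\varepsilon(h_n)^2<\infty$ a.s. Letting $T\to\infty$, we conclude that $\sum_nX(h_n)^2<\infty$ a.s.

Almost surely $h_n$ is good for all large $n$. Then $\pi(h_n)$ and $\sigma(h_n)$ have the same support, on which all probabilities are at least $\kappa$. By (2), $\sum_nD(\pi(h_n),\sigma(h_n))<\infty$ a.s. This, (5) and Proposition 5.1(ii) give (4). ∎

## References

[1] Ax, J. (1971): "On Schanuel's Conjectures," *Annals of Mathematics*, 93, 252–268.

[2] Blackwell, D. and L. Dubins (1962): "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882–886.

[3] van den Dries, L. (1998): *Tame Topology and O-minimal Structures*, Cambridge University Press.

[4] van den Dries, L. and C. Miller (1994): "On the Real Exponential Field with Restricted Analytic Functions," *Israel Journal of Mathematics*, 85, 19–56.

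[5] Evans, L. and R. Gariepy (1992): *Measure Theory and Fine Properties of Functions*, CRC Press.

[6] Fudenberg, D. and D. Kreps (1993): "Learning Mixed Equilibria," *Games and Economic Behavior*, 5, 320–367.

[7] Harsanyi, J. (1973): "Oddness of the Number of Equilibrium Points: A New Proof," *International Journal of Game Theory*, 2, 235–250.

[8] Jordan, J. (1995): "Bayesian Learning in Repeated Games," *Games and Economic Behavior*, 9, 8–20.

[9] Kabanov, Yu., R. Liptser and A. Shiryaev (1977): "On the Question of Absolute Continuity and Singularity of Probability Measures," *Mathematics of the USSR-Sbornik*, 33, 203–221.

[10] Kakutani, S. (1948): "On Equivalence of Infinite Product Measures," *Annals of Mathematics*, 49, 214–224.

[11] Kalai, E. and E. Lehrer (1993): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

[12] Kalai, E. and E. Lehrer (1994): "Weak and Strong Merging of Opinions," *Journal of Mathematical Economics*, 23, 73–86.

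[13] Kohlberg, E. and J.-F. Mertens (1986): "On the Strategic Stability of Equilibria," *Econometrica*, 54, 1003–1037.

[14] Levy, Y. J. (2015): "Limits to Rational Learning," *Journal of Economic Theory*, 160, 1–23.

[15] McKelvey, R. and T. Palfrey (1995): "Quantal Response Equilibria for Normal Form Games," *Games and Economic Behavior*, 10, 6–38.

[16] Melo, E., K. Pogorelskiy and M. Shum (2019): "Testing the Quantal Response Hypothesis," *International Economic Review*, 60, 53–74.

[17] Minty, G. (1962): "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Mathematical Journal*, 29, 341–346.

[18] Noguchi, Y. (2015): "Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to ε-Nash Equilibrium," *Econometrica*, 83, 353–373.

[19] Norman, T. (2022): "The Possibility of Bayesian Learning in Repeated Games," *Games and Economic Behavior*, 136, 142–152.

[20] Nyarko, Y. (1998): "Bayesian Learning and Convergence to Nash Equilibria without Common Priors," *Economic Theory*, 11, 643–656.

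[21] Nyarko, Y. (2001): "Learning, Quantal Response Equilibrium and Equilibrium in Beliefs," C.V. Starr Center Research Report 2001-03, New York University.

[22] Rader, T. (1973): "Nice Demand Functions," *Econometrica*, 41, 913–935.

[23] Sandroni, A. and R. Smorodinsky (1999): "The Speed of Rational Learning," *International Journal of Game Theory*, 28, 199–210.

[24] Wilkie, A. (1996): "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function," *Journal of the American Mathematical Society*, 9, 1051–1094.

[25] Wyeth, C., M. Hutter, J. Leike and J. Taylor (2025): "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
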